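# Direct and Indirect Effects among Rational Agents: A Complete Identification Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural direct and indirect effects were introduced, in part, to evaluate policies that conceal a decision or forbid a question. Their identification theory assumes that other mechanisms stay unchanged, whereas the people subject to such policies adapt. This paper gives a necessary and sufficient graphical criterion, checkable in polynomial time, for identifying the effect of a policy when some variables are chosen by Bayesian agents with unknown payoffs. It allows hidden confounders, false beliefs of any order, and any combination of observational, open, covert and deceptive studies. The diagram and the variables each agent cares about are known. Models are positive and have unique equilibria, value sets are finite but of unrestricted size, and payoffs may depend on everything an agent observes. Agents hold point beliefs about interventions and never imagine one on an untouched variable. The criterion shows that a treatment can recant along paths of reasoning even when it does not recant along causal paths.

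## 1 INTRODUCTION

Many policies work by changing who knows what. Pearl (2001, Sections 2.3–2.4) used such policies to give natural effects an operational meaning. He proposed the natural direct effect for a firm that hides a decision from its competitor, and the indirect effect for a law that keeps employers from asking about sex. The attraction is that both predictions can be made before the policy is tried.

The identification of these effects is now well understood. The recanting witness criterion (Avin, Shpitser and Pearl 2005) covers Markovian models, and the recanting district criterion (Shpitser 2013) covers hidden confounding. Complete criteria are also known for total effects, from observations (Shpitser and Pearl 2006; Huang and Valtorta 2006) and from collections of experiments (Lee, Correa and Bareinboim 2019; Kivva et al. 2022).

These results assume that a mechanism keeps its form when something else is manipulated. Competitors and employers, however, choose their rules to suit their surroundings, as Lucas (1976) stressed. Graphical game theory can describe which rules may respond to which changes (Koller and Milch 2003; Hammond et al. 2023). The closest work is that of Mishra, Fox and Wooldridge (2024), who define interventions visible to some agents only and evaluate them in a fully specified game.[^1] The question left by Pearl's examples is when *data* determine the outcome of such a policy if the payoffs are unknown.

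This paper answers that question for the class of models described in the abstract and defined in Sections 3.1–3.2. Theorem 1 gives a complete criterion and an identifying formula. To my knowledge it is the first such criterion for nonparametric diagrams with adapting agents. Without agents it reduces to the criterion for collections of experiments. With agents it determines exactly when the usual formula for an announced intervention survives adaptation, and when an open trial predicts the effect of concealment. Completeness is relative to all finite value sets, since the counterexamples may give a variable many values.

Section 2 revisits Pearl's two examples. Sections 3.1–3.3 formulate the problem, and Section 3.4 states the criterion and proves it sufficient. Sections 3.5 and 3.6 prove it necessary. Section 3.7 shows that, without hidden variables or cycles of strategic reliance, failure can leave a probability almost entirely undetermined. Section 3.8 returns to total and natural effects.

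[^1]: Gal and Pfeffer (2008) represent nested false beliefs by networks of influence diagrams. Dadgostari and Nazemi (2026) give conditions for identifying interventions in linear equilibrium games.

## 2 CONCEPTUAL ANALYSIS

### 2.1 Concealing a Decision

A firm chooses $X$, a competitor responds with $Z$, and both affect profit $Y$. Suppose the firm does $x$ while the competitor believes that it did $x^*$. The competitor faces the problem she would face if $x^*$ were public, so she acts as she would then. Absent confounding, Pearl's formula is correct whatever her preferences are.

Now add a supplier $S$, who observes $X$, moves at the same time as the competitor, and also affects $Y$. The firm tells him both its decision and that the competitor has been misled. There is no confounding and no recanting witness, and path analysis predicts $E(Y_{x,Z_{x^*},S_x})$.

Consider, however, two binary models in which the competitor wants $Z=X$. In the first the supplier wants $S=X$, and in the second he wants $S=Z$. Every open experiment on $X$ gives $S=Z=X$ in both. Under concealment, the first supplier chooses $x$ and the second chooses $x^*$.[^2]

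[^2]: A small share of agents who always take a favorite action makes the examples of this section positive. The two models in each example remain indistinguishable.

### 2.2 Forbidding a Question

Suppose men and women apply for a job in equal numbers. A box $B$ on the form is ticked by 90% of men and 10% of women. Independently given sex, a résumé trait $Z$ is present in 60% of men and 40% of women. A prejudiced employer sees $B$ and $Z$, and hires when the probability that the applicant is male exceeds a threshold.

Thresholds of 0.3 and 0.5 produce the same behavior: hire exactly when the box is ticked. No observation or covert audit separates them, and the indirect effect through $Z$ is zero in both. Once the box is abolished, the employer's probability is 0.6 or 0.4, according to $Z$. The first employer now hires everyone. The second hires 60% of men and 40% of women. Agan and Starr (2018) report a related substitution after bans on questions about criminal records.

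### 2.3 Paths of Action and Paths of Reasoning

Both failures arise because an agent's rule depends on mechanisms other than her own. The supplier's rule depends on the competitor's, although no arrow joins them. The employer's rule depends on how the box comes to be ticked. Such dependencies form chains, possibly with cycles, and different chains can carry different versions of the treatment.

This suggests that a study predicts an agent's behavior if it presents her with the same decision problem as the policy does. The harder claim is the converse: no combination of other studies, and no appeal to rationality, can compensate for a discrepancy, however remote it is in the chain.

## 3 FORMAL ANALYSIS

### 3.1 Notation

Let $G$ be a directed acyclic graph on $V\cup U$. The variables in $V$ are measured. Those in $U$ are hidden from the analyst and have no parents. Some members of $V$ are *agents*, and all other nodes are *chance nodes*.

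Agent $i$ observes her parents $pa(i)$, which may include hidden nodes, and chooses the value of node $i$. She has a known set of *concerns* $T_i\supseteq pa(i)\cup\{i\}$, which may contain any other nodes, including her descendants.

**Definition 1** (*Model*)
A model gives each node a finite set of values and each chance node a strictly positive distribution given its parents. It gives each agent an independent private *taste* $e_i$ of finite range and a payoff $\pi_i(T_i,e_i)$. For each action there is a taste, of positive probability, under which every outcome with that action pays more than every outcome with another action.

The last requirement is positivity for agents. The agents know the model, and the analyst does not.

### 3.2 Information Policies: Formulation

**Definition 2** (*Scenario*)
A scenario is a finite set of *worlds*, one of which is actual. A world $\omega$ specifies a set $F(\omega)\subseteq V$ of fixed variables, a symbol $\omega(X)$ for the value of each $X\in F(\omega)$, and a world $b_i\omega$ in which agent $i$ believes herself to be. We require

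$$b_ib_i\omega=b_i\omega,\qquad F(b_i\omega)\subseteq F(\omega).$$

Each symbol belongs to one variable. An *instance* of the scenario assigns a value to each symbol.

In words, an agent may overlook an intervention or mistake its value, and may attribute such errors to others, to any depth. We use the same letter for a scenario and its actual world.

An observational study has one world, with nothing fixed. An open trial has one world that fixes $X$. In a covert trial the actual world fixes $X$, while everyone believes in a world that fixes nothing. In a bluff the actual world has the symbol $x$, while the deceived agents believe in a world with the symbol $x^*$.

In world $\omega$, a node $v$ reads the current value of each unfixed parent. From a parent $X\in F(\omega)$ it reads

$$r_v^\omega(X)=\begin{cases}(b_v\omega)(X)&\text{if $v$ is an agent and }X\in F(b_v\omega),\\ \omega(X)&\text{otherwise.}\end{cases}\tag{1}$$

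Thus a deceived agent is shown the value in which she believes. This is the input selection of Pearl's Definition 8.

Fix an instance. Each agent $i$ has a *rule* $\sigma_i^\eta(a\mid o)$ for every world $\eta=b_i\eta$ that does not fix $i$. Here $o$ ranges over the values of $pa(i)$ that agree with $\eta$. Let $k_v^\omega$ be the conditional distribution of a chance node $v$, or the rule $\sigma_v^{b_v\omega}$ of an agent $v$, evaluated at what $v$ reads. The distribution $P^\omega$ is the product of the $k_v^\omega$ over unfixed nodes.

**Definition 3** (*Equilibrium*)
The rules form an equilibrium if each $\sigma_i^\eta(\cdot\mid o)$ results from every taste $e_i$ choosing among the actions $a$ that maximize

$$E^\eta[\pi_i(T_i,e_i)\mid o,do(a)].\tag{2}$$

We are given a *target* scenario $\tau$, an outcome set $Y\subseteq V\setminus F(\tau)$, and finitely many scenarios called *studies*. Different scenarios use different symbols. A model is *admissible* if every instance of each of these scenarios has exactly one equilibrium.

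**Definition 4** (*Identifiability*)
$P^\tau(y)$ is identifiable if any two admissible models, with the same value sets for $V$, that agree on $P^\delta(V)$ in every instance of every study $\delta$ also agree on $P^\tau(y)$ in every instance of $\tau$.

### 3.3 What an Agent Relies On (review)

The next definition is the walk form of requisite probabilities (Shachter 1998) and strategic relevance (Koller and Milch 2003).

**Definition 5** (*Channel*)
A channel for agent $i$ is a walk $w_0,\dots,w_n$ in $G$, with $n\ge0$ and an extra arrow drawn into $w_0$, such that:

- the walk avoids $i$ and ends in $T_i\setminus pa(i)$;
- a position $j<n$ is a collider exactly when $w_j\in pa(i)$.

We say that $i$ *relies on* $w_0$. The channel is *open* in $\eta$ if it avoids $F(\eta)$. The set of starting nodes of channels open in $\eta$ is $R_i(\eta)$.

**Lemma 1** *Let $R=R_i(\eta)$ and $K=R\setminus pa(i)$. Every member of $T_i$, and every parent of a member of $R$, lies in $K\cup pa(i)\cup\{i\}\cup F(\eta)$. For any positive rules,*

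$$P^\eta(K\mid o,do(a))\propto\prod_{v\in R}k_v^\eta .\tag{3}$$

**Proof**
Consider a node outside $pa(i)\cup\{i\}\cup F(\eta)$. If it is in $T_i$, it is a channel of length zero. If it is a parent of $v\in R$, it can be prefixed to a channel from $v$. This proves the first claim.

Remove the factors of $F(\eta)\cup\{i\}$, and sum out the nodes that have no directed path to $T_i$ avoiding that set. No member of $R$ is lost. Suppose a remaining node $v$ has a parent $X\in K$, and follow such a path from $v$ to its first node $t\in T_i$. If $t\notin pa(i)$, this path is a channel. Otherwise we obtain a channel by going down to $t$, returning through $v$ to $X$, and following a channel from $X$. Hence $v\in R$.

So only the factors in $R$ involve $K$, and their other arguments are known to the agent. This gives (3). □

### 3.4 Information Policies: Identification

Call two measured nodes *linked* if they share a hidden parent. The *districts* of a set $S\subseteq V$ are its connected components under links within $S$. Put

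$$Q_S^\omega=\sum_uP(u)\prod_{v\in S}k_v^\omega .$$

Let $W$ consist of $Y$ and the measured nodes with a directed path to $Y$ that avoids $F(\tau)$. Then

$$P^\tau(y)=\sum_{W\setminus Y}\ \prod_{C\text{ district of }W}Q_C^\tau .\tag{4}$$

Fix a district $C$ of $W$ and a study $\delta$ that fixes no member of $C$. A *hedge* for $C$ in $\delta$ is a set $H$, with $C\subsetneq H\subseteq V\setminus F(\delta)$, that forms a single district and whose members all have directed paths to $C$ within $H$.

To compare the agents' reasoning in the two scenarios, form the smallest set of *triples* such that:

- it contains $(i,b_i\tau,b_i\delta)$ for each agent $i\in C$;
- with $(i,\eta,\eta')$ it contains $(j,b_j\eta,b_j\eta')$ for each agent $j\in R_i(\eta)\cap R_i(\eta')$.

Next write equations between symbols. For $v\in C$ and $X\in pa(v)\cap F(\tau)$, write

$$r_v^\tau(X)=r_v^\delta(X).\tag{5}$$

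If $\delta$ does not fix $X$, the right side is an additional study symbol $X^\delta$, the same for all $v$. It stands for the value that $X$ takes in the data.

For each triple $(i,\eta,\eta')$, with $v$ ranging over $R_i(\eta)\cap R_i(\eta')$, write

$$\eta(X)=\eta'(X)\quad\text{for }X\in T_i\text{ fixed in both worlds},\tag{6}$$

$$r_v^\eta(X)=r_v^{\eta'}(X)\quad\text{for }X\in pa(v)\text{ fixed in both worlds},\tag{7}$$

$$r_v^\zeta(X)=\zeta(X)\quad\text{for }X\in pa(v)\text{ fixed in exactly one world }\zeta\in\{\eta,\eta'\}.\tag{8}$$

**Definition 6** (*Supplying a district*)
A study $\delta$ supplies $C$ if:

(*i*) it fixes no member of $C$ and contains no hedge for $C$;

(*ii*) in every triple $(i,\eta,\eta')$, the same channels for $i$ are open in $\eta$ and in $\eta'$;

(*iii*) no chain of the equations (5)–(8) joins two distinct symbols of the target.

Condition (i) concerns confounding. Condition (ii) says that evidence has the same meaning to the agents in both scenarios. Condition (iii) says that the study can be set to present them with the same treatments.

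**Theorem 1** (*Complete identification*)
*In the class of admissible models, $P^\tau(y)$ is identifiable if and only if every district of $W$ is supplied by some study. In that case it is given by (4), with each factor computed from a study that supplies it. The condition can be checked in time polynomial in the sizes of the diagram and the scenarios.*

**Proof of sufficiency**
Let $\delta$ supply $C$. Fix an instance of $\tau$ and values $c$ for $V\setminus F(\tau)$. For $X\in F(\tau)$, condition (iii) lets us give values to the study symbols of $X$ so that (5)–(8) hold. For $X\notin F(\tau)$ there are no target symbols, and we give all study symbols the value $c(X)$. This defines an instance of $\delta$.

We claim that the equilibria of the two instances satisfy

$$\sigma_i^\eta(\cdot\mid o)=\sigma_i^{\eta'}(\cdot\mid o)\tag{9}$$

for every triple and every $o$ that agrees with both $\eta$ and $\eta'$.

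First take any positive rules satisfying (9), and fix a triple, such an $o$, and an action $a$. By (ii), the sets $R$ and $K$ of Lemma 1 are the same in the two worlds. Let $X$ be a member of $T_i$ or a parent of some $v\in R$.

- If $X$ is fixed in both worlds, it enters the payoff identically by (6), and $v$ reads it identically by (7).
- If $X$ is fixed only in $\zeta$, then $X\notin K$, so Lemma 1 in the other world gives $X\in pa(i)$. Its value there is $o(X)=\zeta(X)$. By (8), this is also what $v$ reads in $\zeta$.

The factors in (3) therefore have the same arguments in both worlds. They are the same functions, by (9) in the case of agents. Hence the expected payoffs (2) coincide for every taste.

Now let $\Sigma$ be the set of profiles of rules, for the two instances together, that satisfy (9) and give every action probability at least $p_0$. Here $p_0>0$ is a lower bound for the probabilities of the special tastes in Definition 1. The set $\Sigma$ is nonempty, compact and convex. The best replies to a member of $\Sigma$ that lie in $\Sigma$ form a convex set, and this correspondence has a closed graph. The set is nonempty, because breaking ties in a fixed order preserves (9). Kakutani's theorem gives an equilibrium in $\Sigma$, and uniqueness proves the claim. The same argument without (9) shows that equilibria always exist.

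By (5) and (9), $Q_C^\tau(c)$ equals $Q_C^\delta$ evaluated at $c$ and the values of the symbols $X^\delta$.

It remains to compute $Q_C^\delta$. We use the following fact (Tian and Pearl 2002; Huang and Valtorta 2006). In a positive Bayesian network with hidden roots, $Q_S$ determines $Q_{S'}$ whenever $S'$ is a district of $S$, or is a subset of $S$ closed under taking parents within $S$. Start from $Q^\delta_{V\setminus F(\delta)}=P^\delta$, and alternately pass to the ancestors of $C$ and to the district containing $C$. The process ends at $C$ or at a hedge. By (i) it ends at $C$.

Both operations retain every hedge, so this process also tests (i). There are polynomially many triples. Condition (ii) is a reachability test whose state records a node, the direction of the last edge, and whether the other world's fixed set has been met. Condition (iii) is a connectivity test. □

### 3.5 Constructing Rational Behavior

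For necessity we need agents who reveal a feature of their preferences under the target and hide it in every study. Their payoffs cannot refer to the scenario, so they must detect it through their beliefs. We must also ensure that equilibrium is unique.

Values will be strings of bits, each equal to $\pm1$. A *circuit* is built by a sequence of steps of two kinds.

**Appending a bit.** Node $v$ receives a new bit. Given all earlier bits, its mean is $\varepsilon\varphi\,\Gamma_1\cdots\Gamma_l$. Here $0<\varepsilon<1$, and $\varphi\in[-1,1]$ is a function of the earlier bits of $v$ and of those it reads from its parents. The $\Gamma$'s, if any, are gates already declared for $v$.

**Declaring a gate.** For an agent $i$, choose a function $g$ of the present bits of $T_i$. In the circuit built so far, and in each instance, put

$$m^\eta(o,a)=E^\eta[g\mid o,do(a)],\qquad \Gamma^\eta(o,a)=1[m^\eta(o,a)=0].$$

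In world $\omega$ the agent uses $\Gamma^{b_i\omega}$. A gate is not recomputed when later bits are added.

**Lemma 2** (*Realization*)
*Fix a bound $N$ on the number of steps. If each coefficient $\varepsilon$ is small enough, depending only on $N$ and the gates declared before it, then the circuit is the equilibrium behavior of an admissible model.*

The use of rapidly decreasing stakes in the proof follows the idea of Abreu and Matsushima (1992).

**Proof**
Rescaling $g$ does not change its gate, and each $m$ takes finitely many values. We may therefore assume that every nonzero value of $|m|$ is at least 2 plus the sum of the maxima of $|m|$ over earlier gates.

Number the bits in order. Let $g_k$ and $m_k$ be the sums of the $g$'s and the $m$'s over the gates used by bit $z_k$. Then $m_k=0$ if all these gates equal 1, and $|m_k|\ge2$ otherwise.

Chance nodes follow the circuit directly. For each bit $z_k$ of an agent, give her an independent component of taste. It consists of a fair sign $\rho_k$, a mode, and a random table $\xi_k$ of signs, indexed by the arguments of $\varphi_k$ and having mean $\varphi_k$. Her payoff is a sum with one term for each of her bits:

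| Probability of mode | Payoff term | Prescribed $z_k$ |
|---|---|---|
| $1-\varepsilon_k$ (*idle*) | $\beta_kz_k\rho_k$ | $\rho_k$ |
| $\varepsilon_k/2$ | $\beta_kz_k\xi_k(1+g_k)$ | $\xi_k\operatorname{sign}(1+m_k)$ |
| $\varepsilon_k/2$ | $\beta_kz_k\xi_k(1-g_k)$ | $\xi_k\operatorname{sign}(1-m_k)$ |

Choose positive weights with $\beta_k>2\sum_{l>k}\beta_l(1+\max|g_l|)$. The payoff depends only on $T_i$ and the taste. Tastes that are idle in every component give the positivity required by Definition 1. The prescribed bit has mean $\varepsilon_k\varphi_k1[m_k=0]$, as desired.

Take any equilibrium of any instance. We show by induction on $k$ that every optimal action follows the prescription for bit $k$.

By the inductive hypothesis, bits numbered below $k$ are generated from bits numbered below $k$. An agent observes only nondescendants. Her bits numbered $k$ or more therefore have no effect on the expectations of her terms below $k$. In particular, if all her terms numbered $k$ or more are idle, she plays $\rho$ on those bits.

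Consider a gate used by bit $k$, and call the bits appended after its declaration *new*. Let $o(1)$ denote a quantity that tends to zero uniformly with the coefficients of the new bits. Given its old bits and all its inputs, each node draws its new bits from a distribution within a factor $1+o(1)$ of uniform. For an agent's bits below $k$ this follows from the hypothesis. For her other bits it follows from the preceding paragraph, since they are all idle with probability $1-o(1)$.

The joint distribution under $do(a)$ is thus that of the old circuit times independent fair bits, within a factor $1+o(1)$. Small enough coefficients make the error in the conditional expectation of this gate's $g$ at most $1/(2N)$. Summing over gates, we have in equilibrium

$$\big|E^\eta[g_k\mid o,do(a)]-m_k^\eta(o,a)\big|\le\tfrac12 .\tag{10}$$

If an action violates the prescription for bit $k$, flipping that bit gains at least $\beta_k$ in term $k$. It leaves the earlier terms unchanged and loses less than $\beta_k$ in the later ones. This completes the induction. An equilibrium exists, so it is unique and follows the circuit. □

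The next device lets an agent sense a mechanism on which she relies. Take a channel $w_0,\dots,w_n$ for $i$. Let $\gamma\in\{0,1\}$ be a gate of $w_0$ or a function of the bits that $w_0$ reads. Let $I_j$ be the set of neighboring positions whose edge on the walk points into position $j$.

A *probe* appends one new bit $z_j$ to $w_j$ for each position $j$, in an order compatible with the arrows. A node visited twice receives two bits.

- The mean of $z_0$ is $\varepsilon_0\gamma\prod_{l\in I_0}z_l$.
- For $j>0$, the mean of $z_j$ is $\varepsilon_j\prod_{l\in I_j}z_l$ if $I_j\ne\emptyset$, and is zero otherwise.

With $J=\{0\}\cup\{j:I_j\ne\emptyset\}$, define

$$p=\Big(\prod_{j\in J}\varepsilon_j\Big)^{-1}z_n\prod_{j\text{ collider}}z_j .$$

This is a function of the bits of $T_i$.

**Lemma 3** (*Probe*)
*If the channel is open in $\eta$, then immediately after the probe is appended,*

$$E^\eta[p\mid o,do(a)]=E^\eta[\gamma\mid o,do(a)].$$

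**Proof**
Given the earlier bits, the density of the new bits is proportional to

$$\prod_{j\in J}\Big(1+\varepsilon_j\gamma_jz_j\prod_{l\in I_j}z_l\Big),\qquad \gamma_0=\gamma,\quad\gamma_j=1\ \ (j>0).\tag{11}$$

Among the new bits, the agent observes exactly the colliders. Consecutive factors in (11) share an unobserved bit that occurs in no other factor, and $z_n$ occurs only in the last factor.

Expand the product and average over the unobserved bits. Only the constant term survives, so the colliders are fair and independent of the earlier bits. If we first multiply by $z_n$, only the product of all the nonconstant terms survives. It equals $\gamma\prod_{j\in J}\varepsilon_j$ times the product of the colliders. □

### 3.6 Completeness

Begin a circuit by giving each $X\in F(\tau)$ enough fair bits to define a *label* $\lambda(X)$ that ranges over all target symbols of $X$. The *distinguished instance* of $\tau$ gives each symbol a value bearing that symbol as its label, with all later bits equal to $+1$.

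An instance of a study assigns a label to each of its symbols for variables in $F(\tau)$. Call this assignment $\alpha$. It *violates* an equation about such a variable if the two sides have different labels. The number of assignments is finite and does not grow with the circuit.

**Lemma 4** (*Separation*)
*Fix $C$, a study $\delta$ that fixes no member of $C$, and an assignment $\alpha$. Suppose that (ii) fails or that $\alpha$ violates one of (6)–(8). Then the circuit can be extended by a gate, for some agent $i\in C$, that is identically 1 in $b_i\tau$ in the distinguished instance, and identically 0 in $b_i\delta$ in every instance with labels $\alpha$.*

**Proof**
Say that $g$ *separates* a triple $(i,\eta,\eta')$ if, in these instances, $m^\eta$ is identically zero and $m^{\eta'}$ is nowhere zero. Take a shortest chain of triples from an initial triple to one where a failure occurs. We first separate the last triple.

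*Suppose (ii) fails there.* Some channel is open in one world and meets $F(\zeta)$ in the other world $\zeta$. Let $j$ be its last position in $F(\zeta)$.

If $j=n$ or $w_j\to w_{j+1}$, the part of the walk from $j$ onward is itself a channel. Probe it with $\gamma=0$. The conditional mean of $p$ is 0 in the open world. In $\zeta$ the first bit enters as a constant $\pm1$, which amounts to replacing $\varepsilon_0\gamma$ by $\pm1$ in (11). The conditional mean is then $\pm1/\varepsilon_0$. Take $g=p$ if $\zeta=\eta'$. If $\zeta=\eta$, the constant is $+1$, and we take $g=p-1/\varepsilon_0$.

If $w_j\leftarrow w_{j+1}$, probe the whole channel with $\gamma=1$. The conditional mean of $p$ is 1 in the open world. In $\zeta$, the bits beyond position $j$ are independent of all others. The product of their nonconstant terms, multiplied by $z_n$, is now odd in the unobserved bit $z_{j+1}$. The expansion in Lemma 3 therefore gives conditional mean 0. One of $p$ and $p-1$ separates.

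*Suppose (ii) holds there and an equation about $X$ is violated.*

- For (6), take $g=1[\lambda(X)\ne\eta(X)]$.
- For (7), probe an open channel from $v$. Let $\gamma$ indicate that the label $v$ reads from $X$ differs from $r_v^\eta(X)$, and take $g=p$.
- For (8), let $\ell$ be the label of $r_v^\zeta(X)$, which differs from that of $\zeta(X)$. Probe an open channel from $v$, letting $\gamma$ indicate that $v$ reads the label $\ell$ from $X$. As in the proof of sufficiency, $X\in pa(i)$. Hence $p-1[\lambda(X)=\ell]$ has conditional mean 0 where $X$ is unfixed and 1 in $\zeta$. Use this function, subtracting 1 if $\zeta=\eta$.

Declare the gate of $g$, and move backward along the chain. Suppose the gate $\Gamma$ has been obtained for $(j,b_j\eta,b_j\eta')$, whose predecessor is $(i,\eta,\eta')$. The predecessor satisfies (ii), so some channel for $i$ from $j$ is open in both worlds. Probe it with $\gamma=\Gamma$. By Lemma 3, $p-1$ separates the predecessor. Declare its gate and continue to the initial triple. □

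**Proof of necessity in Theorem 1**
Suppose no study supplies $C$. We build two circuits that differ in one sign $\kappa=\pm1$. The number of steps depends only on the diagram and the scenarios. All gates precede the use of $\kappa$, so Lemma 2 realizes both circuits with the same coefficients.

*Step 1: studies with different reasoning.* Consider the studies that fix no member of $C$ and fail (ii) or (iii). Apply Lemma 4 to each of them, for every $\alpha$ that meets its hypothesis.

For $v\in C$, let $D_v$ be the product of the final gates so obtained for $v$, multiplied by the indicator that $v$ reads the label $r_v^\tau(X)$ from every $X\in pa(v)\cap F(\tau)$. Put $D=\prod_{v\in C}D_v$.

In the distinguished instance, $D\equiv1$. In every instance of the studies just considered, $D\equiv0$. Indeed, if Lemma 4 applies, a gate vanishes. Otherwise (ii) holds and the labels satisfy (6)–(8). Since (iii) fails, an equation (5) is then violated, whatever labels the unfixed variables take.

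*Step 2: studies with hedges.* Each remaining study that fixes no member of $C$ has a hedge $H$. For each such study, do the following with fresh bits.

Choose a spanning tree of links in $H$, and append a fair bit to a shared hidden parent for each tree edge. Let $\chi_v$ be the product of the bits on edges at $v$. For $S\subseteq H$,

$$E\prod_{v\in S}\chi_v=\begin{cases}1&S=\emptyset\text{ or }S=H,\\0&\text{otherwise.}\end{cases}\tag{12}$$

Let each $w\in H\setminus C$ select one child in $H$. In topological order, append to each such $w$ a bit $h_w$ with mean $\varepsilon_w\psi_w$, where for $v\in H$

$$\psi_v=\chi_v\prod_{w\text{ selecting }v}h_w .$$

Put

$$\Phi_H=\prod_{w\in H\setminus C}\varepsilon_w-\prod_{v\in C}\psi_v .$$

If no member of $H$ is fixed, then (12) gives, for every value of the $h$'s,

$$E_{\text{tree bits}}\Big[\Phi_H\prod_{w\in H\setminus C}(1+\varepsilon_wh_w\psi_w)\Big]=0,\tag{13}$$

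because each of the two terms of $\Phi_H$ contributes $\prod_w\varepsilon_w$, with opposite signs.

In the target, only the factors of nodes in $W$ and of hidden nodes matter. We have $H\not\subseteq W$, since $C$ is a district of $W$. So (12) gives $E^\tau\prod_{v\in C}\psi_v=0$, and hence $E^\tau\Phi_H>0$.

Let $\Phi$ be the product of the $\Phi_H$, equal to 1 if there are none. The layers are independent, so $E^\tau\Phi>0$.

*Step 3: inserting the sign.* Expand

$$\Phi=\sum_{l=1}^{L}\prod_{v\in C}\varphi_{v,l},$$

where $L$ is a power of two and each $\varphi_{v,l}\in[-1,1]$ is a function of bits of $pa(v)$.

If $C=\{v\}$, put $f_v=\Phi/L$. Otherwise choose a spanning tree of links in $C$. For each edge, append to a shared hidden parent a fair sign and a uniform index in $\{1,\dots,L\}$. If all indices at $v$ equal the same $l$, let $f_v$ be $\varphi_{v,l}$ times the product of the signs at $v$. Otherwise let $f_v=0$.

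Append to each $v\in C$ a bit $s_v$ with mean $\varepsilon_vD_vf_v$, multiplied by $\kappa$ at one chosen node. Average the product of the factors of these bits over the new signs and indices. As in (12), the result is uniform if some member of $C$ is fixed. If none is fixed, it is proportional to

$$1+\kappa\,c\,D\,\Phi\prod_{v\in C}s_v\tag{14}$$

for a constant $c>0$.

*Step 4: carrying the sign to the outcome.* Let each member of $W\setminus Y$ select a child in $W$. In topological order, append to each $w\in W$ a bit $y_w$. Its mean is a small coefficient times the product of the $y$-bits of the nodes selecting $w$, and also times $s_w$ if $w\in C$.

The selections form a forest rooted in $Y$. In the distinguished instance we therefore have

$$E^\tau\prod_{w\in Y}y_w=\kappa\,c'\,E^\tau\Phi,\qquad c'>0 .$$

Thus the two models disagree on $P^\tau(y)$.

In a study, $\kappa$ can enter only through (14). That term is absent if a member of $C$ is fixed. It vanishes for the studies of Step 1 because $D\equiv0$. It vanishes for those of Step 2 by (13), since the tree bits of that hedge occur nowhere else. The models agree on every instance of every study. □

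### 3.7 The Size of the Gap

The two models above may differ only slightly. In a broad class of diagrams the difference can be made almost maximal.

**Theorem 2** *Suppose there are no hidden variables and reliance among agents has no cycle. If $P^\tau(y)$ is not identifiable, then for every $\epsilon>0$ there are two admissible models that agree on all studies and, in one instance of $\tau$, give an event about $Y$ probability below $\epsilon$ and above $1-\epsilon$, respectively.*

**Proof**
The unsupplied district is a single node $v$, and there are no hedges. Carry out Step 1, and call all bits so far *weak*. Take a directed path $v=v_0,\dots,v_n$ in $W$ that ends in $Y$. Append to $v_0$ a bit $y_0$ with mean $\kappa(1-\theta)D_v$, and to each later $v_j$ a bit $y_j$ with mean $(1-\theta)y_{j-1}$.

In every study, $v$ is fixed or $D_v\equiv0$. In the distinguished instance, $E^\tau y_n=\kappa(1-\theta)^{n+1}$. Choosing $\theta>0$ small gives the claim, provided that Lemma 2 survives these large coefficients.

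Smallness was used only to prove (10). Allow the weak coefficients to depend on $\theta$. At stage $k$ of the induction, consider an agent whose weak terms numbered $k$ or more are idle. She plays $\rho$ on those bits, because her possible $y$-term has too small a weight to interfere. She also follows the prescription on $y_j$ for $j\ge1$, since that term has no gate and the bit affects none of her other terms. Apart from $y_0$, each node's distribution therefore has its earlier form, multiplied by the prescribed factor for $y_j$ if it has one, within $1+o(1)$.

The owner of a gate is either $v$ or an agent on whom $v$ relies through a chain. In the first case, $do(a)$ fixes $y_0$. In the second, acyclicity implies that the owner does not rely on $v$. By Lemma 1, we may then replace $y_0$ by a fair bit without changing her belief about her concerns. In both cases the $y$-bits are independent of the weak bits within $1+o(1)$, and (10) follows as before. □

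### 3.8 Total, Natural and Path-Specific Effects

**Corollary 1** (*Announced interventions*)
*Let the target be a commonly known intervention on a set $\mathbf X$, and let the only study be observational. In admissible models, its effect on $Y$ is identifiable if and only if:*

(*a*) *no district of $W$ has a hedge; and*

(*b*) *$\mathbf X$ meets no channel of an agent in $W$, nor of an agent on whom one of them relies through a chain of agents.*

*In that case it is given by the usual formula for $P(y\mid do(\mathbf x))$.*

**Proof**
Every triple has the form $(i,\tau,\delta)$, so (ii) becomes (b). Each variable has at most one target symbol, so (iii) holds. The formula is (4) with the observational factors. □

In Section 2.2, the walk $\to B\leftarrow\text{Sex}$ is a channel for the employer. The ban closes it, while it stays open in every study of which the employer is unaware. By Theorem 1, no collection of such studies identifies the effect of the ban in that diagram.

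Now suppose every world of the target fixes exactly one variable $X$, so that $R_i$ does not depend on the world. Call agent $i$ *exposed* if $X\in T_i$ or $X$ is a parent of a chance node in $R_i$. A *belief path* from $i_0$ is a sequence of agents $i_0,\dots,i_k$, with $k\ge0$, such that $i_{l+1}\in R_{i_l}$ and $i_k$ is exposed.

Agent $i_0$ *carries* the symbol $(b_{i_k}\cdots b_{i_0}\tau)(X)$ for each such path. A chance child of $X$ carries $\tau(X)$.

**Corollary 2** (*Recanting beliefs*)
*In admissible models, such a target is identifiable from the open trial on $X$ if and only if the members of each district $C$ of $W$ together carry at most one symbol $x_C$. In that case*

$$P^\tau(y)=\sum_{W\setminus Y}\prod_CQ_C^{x_C},\tag{15}$$

*where $Q_C^x$ is the factor in the open trial at $X=x$. Any value serves if $C$ carries no symbol.*

**Proof**
The set $W$ is closed under measured parents other than $X$, so a hedge would lie in $W$, which is impossible. Condition (ii) holds because all worlds fix the same set. There are no equations (8). Equations (5)–(7) equate the single study symbol with exactly the symbols carried in $C$. □

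This has the form of the recanting district criterion, with belief paths in place of causal paths. For the firm and its lone competitor, with no confounding, (15) becomes

$$P^\tau(y)=\sum_zP(y\mid x,z)\,P(z\mid x^*),$$

which is Pearl's formula. The supplier of Section 2.1 carries $x$ along the belief path $(S)$ and $x^*$ along $(S,Z)$. Identification therefore fails, although the diagram is Markovian and has no recanting witness.

Belief paths may also be arbitrarily long. If two exposed agents in $W$ rely on each other through open channels, a single false belief about $X$, at any depth of their otherwise correct reasoning about each other, destroys identification from the open trial.

## 4 Conclusions

For admissible models of Bayesian agents, the effect of a policy is identifiable exactly when each relevant district can be recovered from one study that reproduces its members' decision problems. The comparison must extend through every agent on whom those members rely. The criterion confirms the use of natural direct effects for concealment from a single unconfounded competitor. It also shows why the same reasoning can fail for selective disclosure and for forbidden questions.

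Several extensions are not covered: multiple equilibria, probabilistic beliefs about the intervention, and necessity when value sets are prescribed. Further knowledge of the payoffs may also identify more. Theorem 1 marks the cases in which such knowledge, or a different study, is needed.
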